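\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{enumitem}

\newcommand{\MM}{\mathbb{M}}
\newcommand{\MB}{\mathbb{M}_{BFS}}
\newcommand{\MD}{\mathbb{M}_{DFS}}
\newcommand{\MG}{\mathbb{M}_{AP}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{On the Price of Anarchy of Maximum Vertex-Weighted\\ Bipartite $b$-matching Mechanisms: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the game in which agents compete for tasks of public value by reporting a non-empty subset of their edges and, possibly, a reduced capacity. Auricchio and Zhang showed that two optimal mechanisms, $\MB$ and $\MD$, have pure Price of Anarchy and Price of Stability $2$, that the greedy mechanism $\MG$ is truthful with approximation ratio $2$, and that these constants are the best possible for deterministic mechanisms. We give a short proof of all these statements that needs no description of the worst equilibrium. It rests on one observation: under any optimal mechanism, an agent that asks only for unassigned tasks, within its capacity, receives all of them. Consequently, every pure Nash Equilibrium of every deterministic optimal mechanism attains at least half of the maximum welfare.
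\end{abstract}

\section{Introduction}

A translation agency receives a batch of documents, each with a posted fee, and asks its translators which ones they are able to handle. It then distributes the work so as to collect as much as possible without overloading anyone. A versatile translator may regret answering honestly, since the agency can hand her a cheap document that nobody else can read and leave a lucrative one to a colleague. She may therefore keep some of her skills to herself. The agency would like to know how much it loses when everybody reasons in this way.

Auricchio and Zhang \cite{AZ} model such situations as a game built on the Maximum Vertex-weighted $b$-Matching (MVbM) problem. Their main result, summarized in Table~\ref{tab}, is that three natural mechanisms lose a factor of $2$ in the worst case, and that no deterministic mechanism loses less.

\paragraph*{Game-theoretic background.}
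Dughmi and Ghosh \cite{DG} studied assignment problems with public values and private edges. For weighted matching, they gave a truthful greedy $2$-approximation and showed that no deterministic truthful mechanism does better. Afacan, B\'o, and Turhan \cite{ABT} studied the equilibria of school choice mechanisms that maximize the number of assigned students, and related some of them to serial dictatorship.

The proof in \cite{AZ} constructs a First-Come-First-Served (FCFS) equilibrium and argues, agent by agent, that no other equilibrium has lower welfare. It then identifies the FCFS outcome with the output of $\MG$ and applies the approximation guarantee of \cite{DHPA}. The extended version \cite{ALMZ} also proceeds through the worst equilibrium, and we know of no other proof. The comparison with all other equilibria is the delicate step. It requires controlling the search algorithm on arbitrary reports, and its conclusion can fail when two tasks have the same value (Example~\ref{ex:ties}).

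\begin{table}[t]
\centering
\caption{The results of \cite{AZ} that we reprove. Equilibria are pure and reports are non-empty. The entries hold whether capacities are public or reported.}\label{tab}
\medskip
\begin{tabular}{c|c|c|c}
\toprule
Mechanism & Truthful & Group strategyproof & Efficiency\\
\midrule
$\MB$, $\MD$ (optimal) & No & No & $PoA=PoS=2$\\
$\MG$ (greedy) & Yes & If values are distinct & $ar=2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Our Contributions.}
We remove the comparison between equilibria altogether. A single alternating path shows that, under any optimal mechanism, an agent can exchange its bundle for any feasible bundle of unassigned tasks (Lemma~\ref{lem:claim}). At equilibrium no agent wishes to do so, and the factor $2$ follows in one line (Lemma~\ref{lem:half}). This argument does not involve the search method, the priorities, the tie-breaking rule, or $\MG$, so it applies to every deterministic optimal mechanism. The same line gives the approximation ratio of $\MG$, so we do not need \cite{DHPA} for it. One invariant shows that $\MB$ and $\MD$ have equilibria, and one two-agent argument gives all the lower bounds. Tied values and reported capacities need no separate treatment.

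Several ingredients come from earlier work. The FCFS bundles and the lower-bound instances are those of \cite{AZ}; see also \cite[Theorem~3.3]{DG}. The counting in Lemma~\ref{lem:half} is the usual one for greedy algorithms, and a similar count underlies Vetta's bound for valid utility games \cite{Vetta}. The alternating path technique is classical \cite{Berge}. The closest precedent we know for Lemma~\ref{lem:claim} is the proof of \cite[Theorem~4(i)]{ABT}, in which an \emph{unassigned} student obtains a vacant seat by listing only that school. Our agent may already hold tasks, whose release can rearrange the whole matching. The alternating path is what handles this case.

\section{Preliminaries}

In this section, we fix the notation and describe the algorithms.

\medskip\noindent\textbf{The MVbM Problem.}
There are agents $a_1,\dots,a_n$ and tasks $t_1,\dots,t_m$ with public values $q_1\ge\dots\ge q_m>0$. Both numberings are fixed before any report is made. Agent $a_i$ has an integer capacity $b_i\ge1$ and is adjacent to a non-empty set of tasks $T_i$. A \emph{$b$-matching} $\mu$ is a set of edges that gives each task to at most one agent and at most $b_i$ tasks to $a_i$. An agent that has reached its capacity is \emph{saturated}.

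We write $q(X)$ for the total value of a set of tasks $X$. The \emph{utility} $w_i(\mu)$ is the value of the tasks given to $a_i$, and the \emph{welfare} is $w(\mu)=\sum_i w_i(\mu)$. An MVbM is a $b$-matching of maximum welfare, and $\OPT$ denotes that welfare. The symbol $\oplus$ denotes symmetric difference.

\medskip\noindent\textbf{The Algorithms.}
The exact algorithm starts with $\mu=\emptyset$ and processes $t_1,\dots,t_m$ in order. For each task, it looks for an \emph{augmenting path}, that is, a path from the task to an unsaturated agent whose edges lie alternately outside and inside $\mu$. If it finds such a path $P$, it replaces $\mu$ with $\mu\oplus P$. The search is breadth-first (BFS) or depth-first (DFS), and it scans agents by increasing index. We use two facts about this algorithm.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} It returns an MVbM of its input. This is its classical correctness theorem \cite{SM}: it is the greedy algorithm on the transversal matroid of assignable sets of tasks.
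\item\label{A2} If the first agent adjacent to the current task is unsaturated, then the task goes to that agent and nothing else moves. Indeed, both searches inspect this edge first.
\end{enumerate}
The approximate algorithm \cite{DHPA} processes the tasks in the same order. It gives each task, permanently, to the first unsaturated agent adjacent to it, if there is one.

\section{The Game-Theoretical Framework}

In this section, we recall the model of \cite{AZ} and state the theorem to be proved.

\medskip\noindent\textbf{The Strategies.}
Agent $a_i$ reports a pair $(S_i,c_i)$ with $\emptyset\ne S_i\subseteq T_i$. In the Edge Manipulation Setting (EMS), $c_i=b_i$. In the Edge and Capacity Manipulation Setting (ECMS), $c_i$ is any of $1,\dots,b_i$. The truthful report is $(T_i,b_i)$. \textbf{All our statements and proofs apply to both settings.}

\medskip\noindent\textbf{The Mechanisms.}
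A mechanism is a deterministic map from the public data and the reports to a $b$-matching that respects the reported edges and capacities. It is \emph{optimal} if it always returns an MVbM of the reported instance. The mechanisms $\MB$ and $\MD$ run the exact algorithm with BFS and DFS, respectively, so they are optimal by \ref{A1}. The mechanism $\MG$ runs the approximate algorithm.

A \emph{Nash Equilibrium} is a profile of reports at which no agent can raise its utility by changing its own report. As in \cite{AZ}, strategies are pure. A mechanism is \emph{truthful} if the truthful profile is always a Nash Equilibrium. It is \emph{group strategyproof} if no coalition can deviate from the truthful profile so that some member gains and no member loses.

\medskip\noindent\textbf{The Efficiency Measures.}
Consider the ratio $\OPT/w(\mu)$, where $\OPT$ refers to the true instance and a zero denominator gives $+\infty$. The \emph{Price of Anarchy} $PoA(\MM)$ is the supremum of this ratio, over the instances that have a Nash Equilibrium, when $\mu$ is the output of $\MM$ at a worst equilibrium. The \emph{Price of Stability} $PoS(\MM)$ uses a best equilibrium instead, so $PoS(\MM)\le PoA(\MM)$. For a truthful mechanism, the \emph{approximation ratio} $ar(\MM)$ uses the truthful profile.

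The following statement collects Theorems 1--4, 8--10, 14, and 15 of \cite{AZ}.

\begin{thm}[Auricchio and Zhang]\label{thm:main}
The following hold in both the EMS and the ECMS.
\begin{enumerate}[label=(\roman*)]
\item Every deterministic mechanism has $PoA\ge PoS\ge2$. If it is truthful, it also has $ar\ge2$. In particular, no deterministic optimal mechanism is truthful.
\item $\MG$ is truthful and $ar(\MG)=2$. If the task values are distinct, $\MG$ is group strategyproof.
\item $\MB$ and $\MD$ have a Nash Equilibrium on every instance, and both have $PoA=PoS=2$.
\end{enumerate}
\end{thm}

\section{The Lower Bound and the Truthfulness of the Mechanisms}

In this section, we prove parts (i) and (ii). We begin with the impossibility result.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take two agents of capacity $1$ and two tasks of values $q_1=1+\epsilon$ and $q_2=1$, with $\epsilon>0$. Consider the output of $\MM$ when both agents report $\{t_1\}$. If it is empty, then the instance $T_1=T_2=\{t_1\}$ has a single profile, of welfare $0$, and $PoS(\MM)=\infty$.

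Otherwise, by symmetry, suppose that $a_1$ receives $t_1$, and take $T_1=\{t_1,t_2\}$ and $T_2=\{t_1\}$. Agent $a_2$ has only one strategy, so the equilibria are given by the best responses of $a_1$. Since $a_1$ can secure $t_1$, every equilibrium gives $t_1$ to $a_1$ and nothing to $a_2$. Hence $PoS(\MM)\ge(2+\epsilon)/(1+\epsilon)$, which tends to $2$ as $\epsilon\to0$.

If $\MM$ is truthful, the truthful profile is an equilibrium, so $ar(\MM)\ge PoS(\MM)\ge 2$. A truthful optimal mechanism would have $ar=1$.
\end{proof}

Both upper bounds come from the next lemma. A set of tasks $X$ is \emph{available} to $a_i$ at $\mu$ if $X\subseteq T_i$, $|X|\le b_i$, and $\mu$ assigns no task of $X$. We call $\mu$ \emph{non-wasteful} if $w_i(\mu)\ge q(X)$ for every agent $a_i$ and every set $X$ available to it at $\mu$.

\begin{lemma}\label{lem:half}
If $\mu$ is non-wasteful, then $\OPT\le2w(\mu)$.
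\end{lemma}

\begin{proof}
Fix an MVbM of the true instance. Among the tasks it gives to $a_i$, let $X_i$ be those that $\mu$ leaves unassigned. Then $X_i$ is available to $a_i$, so
\[
\OPT\le w(\mu)+\sum_i q(X_i)\le w(\mu)+\sum_i w_i(\mu)=2w(\mu).\qedhere
\]
\end{proof}

We now recall the FCFS bundles. Set $Y_0=\emptyset$. For $i=1,\dots,n$, let $F_i$ consist of the first $b_i$ tasks of $T_i\setminus Y_{i-1}$, or of all of them if there are fewer, and set $Y_i=Y_{i-1}\cup F_i$. Since the tasks are sorted by value,
\begin{equation}\label{eq:best}
q(X)\le q(F_i)\qquad\text{whenever } X\subseteq T_i\setminus Y_{i-1}\text{ and }|X|\le b_i.
\end{equation}
If the values are distinct, equality holds only for $X=F_i$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Under $\MG$, agent $a_i$ receives the first (up to) $c_i$ tasks of $S_i$ that no earlier agent takes. By induction, if $a_1,\dots,a_k$ are truthful, they receive $F_1,\dots,F_k$, whatever the others report. Thus, if $a_i$ alone misreports, its bundle avoids $Y_{i-1}$, and \eqref{eq:best} shows that it does not gain.

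A set available to $a_i$ at the truthful output also avoids $Y_{i-1}$, so this output is non-wasteful by \eqref{eq:best}. Lemma~\ref{lem:half} and part (i) give $ar(\MG)=2$.

Finally, suppose that the values are distinct and that a coalition changes the output. Let $a_i$ be the first agent whose bundle is not $F_i$. The earlier agents take exactly $Y_{i-1}$, so $a_i$ must have misreported, and it belongs to the coalition. By the strict form of \eqref{eq:best}, it loses.
\end{proof}

\section{The Price of Anarchy and the Price of Stability}

In this section, we prove part (iii). First, we show that an optimal mechanism lets any agent claim unassigned tasks.

\begin{lemma}\label{lem:claim}
Let $\mu$ be the output of an optimal mechanism on any profile, and let $X\ne\emptyset$ be available to $a_i$ at $\mu$. If $a_i$ alone changes its report to $(X,b_i)$, then it receives $X$.
\end{lemma}

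\begin{proof}
Let $\nu$ be the new output. Split every agent into as many unit \emph{slots} as its reported capacity. Then $\mu$ and $\nu$ become ordinary matchings in two graphs that differ only at the slots of $a_i$. Suppose that $\nu$ does not give some $t\in X$ to $a_i$. Since $|X|\le b_i$, some slot $x$ of $a_i$ is free in $\nu$.

As $\mu$ does not cover $t$, the component of $t$ in $\mu\oplus\nu$ is a path $P$ that starts at $t$, possibly with no edges. It moves from tasks to slots along $\nu$, and from slots to tasks along $\mu$. Every task of $P$ other than $t$ is covered by $\mu$, and so lies outside $X$. Hence $\nu$ gives no task of $P$ to $a_i$. It follows that $P$ enters no slot of $a_i$, so $P$ lies in both graphs.

If $P$ ends at a slot, that slot is free in $\mu$. Then $\mu\oplus P$ is a matching of the old graph that covers $t$ and all the tasks covered by $\mu$. If $P$ ends at a task $s$, possibly $s=t$, then $s$ is free in $\nu$. Then $(\nu\oplus P)\cup\{(x,t)\}$ is a matching of the new graph that covers $s$ and all the tasks covered by $\nu$. Values are positive, so both cases contradict optimality.
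\end{proof}

The efficiency bound follows at once, and it is not specific to $\MB$ and $\MD$.

\begin{thm}\label{thm:poa}
The output $\mu$ of a deterministic optimal mechanism at any pure Nash Equilibrium satisfies $\OPT\le2w(\mu)$.
\end{thm}

\begin{proof}
If a set $X$ available to $a_i$ had $q(X)>w_i(\mu)$, then reporting $(X,b_i)$ would be profitable by Lemma~\ref{lem:claim}. Thus $\mu$ is non-wasteful, and Lemma~\ref{lem:half} applies.
\end{proof}

It remains to exhibit one equilibrium. The \emph{FCFS report} of $a_i$ is $(F_i,b_i)$ if $F_i\ne\emptyset$, and $(T_i,b_i)$ otherwise. In the second case $T_i\subseteq Y_{i-1}$, so in both cases $a_i$ reports only tasks of $Y_i$.

\begin{thm}\label{thm:exists}
On every instance, the FCFS reports form a Nash Equilibrium of $\MB$ and of $\MD$, at which each agent $a_i$ receives $F_i$.
\end{thm}

\begin{proof}
Suppose that $a_1,\dots,a_k$ make their FCFS reports and that the other agents report arbitrarily. We claim that, throughout the algorithm, each $a_h$ with $h\le k$ holds exactly the tasks of $F_h$ processed so far. This is true at the start. Let $t$ be the next task.

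If $t\in F_h$ with $h\le k$, then $a_h$ is the first agent that reports $t$, because earlier agents report only tasks of $Y_{h-1}$. It holds a proper subset of $F_h$, so it is unsaturated. By \ref{A2}, it receives $t$ and nothing else moves.

Suppose instead that $t\notin Y_k$. Tasks outside $Y_k$ are reported only by agents after $a_k$, and these agents currently hold only tasks outside $Y_k$. Hence an augmenting path from $t$ never meets $a_1,\dots,a_k$. This proves the claim.

Taking $k=n$, each $a_i$ receives $F_i$ at the FCFS profile. Taking $k=i-1$, no deviation gives $a_i$ a task of $Y_{i-1}$. By \eqref{eq:best}, no deviation is profitable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Equilibria exist by Theorem~\ref{thm:exists}. Part (i) and Theorem~\ref{thm:poa} give $2\le PoS\le PoA\le2$ for both mechanisms.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We end with two examples on its scope. Theorems 6 and 7 of \cite{AZ} also assert that the FCFS outcome has the lowest welfare among all equilibria. We neither use nor prove this intermediate assertion. As stated, it can fail when values are tied.

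\begin{example}\label{ex:ties}
Let $q_1=q_2=1$, $b_1=b_2=1$, $T_1=\{t_1,t_2\}$, and $T_2=\{t_2\}$. The FCFS bundles are $\{t_1\}$ and $\{t_2\}$, with welfare $2$. If both agents report $\{t_2\}$, then $\MB$ and $\MD$ give $t_2$ to $a_1$. Agent $a_1$ has its largest possible utility and $a_2$ has no other strategy, so this is a Nash Equilibrium of welfare $1$.
\end{example}

The requirement in \cite{AZ} that reports be non-empty is essential for the bound $PoS\ge2$ over all deterministic mechanisms.

\begin{example}
Allow empty reports. Consider the mechanism that returns all the reported edges if they form a $b$-matching for the reported capacities, and returns nothing otherwise. Let every agent report its true capacity and its bundle in a fixed MVbM. A profitable deviation would improve one bundle and preserve all the others, which contradicts maximality. Hence this mechanism would have $PoS=1$.
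\end{example}

\section{Conclusion and Future Work}

We have given a short proof of the tight efficiency guarantees of $\MB$, $\MD$, and $\MG$, with public or reported capacities. The factor $2$ has the same cause in all three cases: no agent prefers a feasible bundle of unassigned tasks to its own. For $\MG$ this holds by construction. For an optimal mechanism it holds at every pure equilibrium, because such a bundle can always be claimed.

For $\MB$ and $\MD$, the order of the search was used only to show that an equilibrium exists. It would be interesting to determine which other optimal mechanisms have a pure equilibrium on every instance, and how far randomization can lower the Price of Anarchy.

\end{document}
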